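# On the Convergence of the Schrieffer–Wolff Series and the Projection Map of Spectral Functions

Claude

*Autonomous unpublished manuscript*

Let $Z$ and $R>0$ be block diagonal Hermitian matrices with the same block sizes, the blocks of $Z$ having pairwise disjoint spectra. Every matrix $X$ near $Z$ can be written $X=e^{A}He^{-A}$, with $H$ block diagonal and $A$ small and block off-diagonal. The Taylor series of $(A,H)$ is the Schrieffer–Wolff series, and the projection map used by Ciligot-Travain and Traore to study spectral functions is a case of the map $X\mapsto H$.

We prove that $(A,H)$ extends holomorphically to the whole set $\|R^{-1/2}(X-Z)R^{-1/2}\|<1$ if and only if no block diagonal Hermitian matrix strictly between $Z-R$ and $Z+R$ has an eigenvalue common to two of its blocks. The series then converges on this set, with bounds on $A$ which do not depend on the dimension. In particular it converges when the operator norm of $X-Z$ is less than half the least distance between the spectra of two blocks. This radius is optimal for every $Z$, whatever the number of blocks and the interlacing of their spectra. The proof identifies $e^A$ with a Karcher mean of accretive matrices.

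*Keywords:* Spectral function, block diagonalization, perturbation theory, Schrieffer–Wolff transformation, radius of convergence, Karcher mean

*2020 Mathematics Subject Classification:* Primary: 47A55, 15A18, Secondary: 81Q15, 47A64, 49J52

## 1. Introduction

This paper concerns the range of validity of a standard way of reducing a matrix to block diagonal form. Ciligot-Travain and Traore [5] used this reduction to study *spectral functions*, the functions of a real symmetric matrix which depend only on its eigenvalues. Their "projection map" $\pi_Z$ sends a matrix near $Z$ to a matrix which has the same eigenvalues and commutes with $Z$. Near $Z$, every spectral function factors through $\pi_Z$, and this leads to the subgradient formula of Lewis [16].

The map $\pi_Z$ comes from the inverse function theorem, so it is defined on an unspecified neighbourhood of $Z$. To use it for perturbations of a given size, one must know how far it extends and where its Taylor series converges. The same questions arise in quantum mechanics, where the construction goes back to Van Vleck [25] and to Schrieffer and Wolff [22].

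We now set up the problem. Fix $\delta=(m_1,\dots,m_p)$, with $p\ge2$ and $m=m_1+\dots+m_p$, and cut the complex $m\times m$ matrices into blocks accordingly. A matrix is *off-diagonal* if its $p$ diagonal blocks vanish. Let $Z=Z_1\oplus\dots\oplus Z_p$ be Hermitian, and suppose that
$$d=\min_{i\ne j}\operatorname{dist}(\operatorname{spec}Z_i,\operatorname{spec}Z_j)>0 .$$
For $X$ near $Z$ there is a unique pair $(A(X),H(X))$ near $(0,Z)$ such that
$$X=e^{A(X)}H(X)e^{-A(X)},\qquad A(X)\text{ off-diagonal},\qquad H(X)\text{ block diagonal}.\tag{1}$$
The *Schrieffer–Wolff series* are the expansions in homogeneous polynomials
$$A(Z+V)=\sum_{n\ge1}A^{(n)}(V),\qquad H(Z+V)=Z+\sum_{n\ge1}H^{(n)}(V).\tag{2}$$
When the $Z_i$ are scalar matrices and $X$ is real symmetric, $H(X)=\pi_Z(X)$.

We allow the size of the perturbation to vary across the spectrum. Let $R=R_1\oplus\dots\oplus R_p$ be positive definite; it need not commute with $Z$. Writing $\|\cdot\|$ for the operator norm, set
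$$\|V\|_R=\|R^{-1/2}VR^{-1/2}\|,\qquad \mathcal D(Z,R)=\{Z+V\mid V\in\mathbb C^{m\times m},\ \|V\|_R<1\}.$$
The Hermitian elements of $\mathcal D(Z,R)$ form the order interval
$$\mathcal I(Z,R)=\{X=X^*\mid Z-R<X<Z+R\}.$$

**Definition 1.1 (Separated pair).** The pair $(Z,R)$ is *separated* if no block diagonal element of $\mathcal I(Z,R)$ has an eigenvalue common to two of its blocks.

Let $\lambda_k$ denote the $k$-th largest eigenvalue. By Weyl's monotonicity theorem, separation means that the $p$ sets
$$\Sigma_i=\bigcup_{k=1}^{m_i}\ \big]\lambda_k(Z_i-R_i),\lambda_k(Z_i+R_i)\big[\tag{3}$$
are pairwise disjoint.

Our main result, Theorem 5.3, is that this condition on block diagonal matrices is the only obstruction:

> *The pair $(A,H)$ extends holomorphically to $\mathcal D(Z,R)$ if and only if $(Z,R)$ is separated. In that case the series (2) converge on $\mathcal D(Z,R)$, and $\|A^{(n)}(V)\|\le\pi\|V\|_R^n$.*

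For a separated pair and $X\in\mathcal I(Z,R)$, we also show that $e^{A(X)}$ is the unique shortest rotation carrying the $p$ coordinate subspaces to the corresponding spectral subspaces of $X$.

There are two consequences. First, the series (2) converge whenever $\|V\|<d/2$, and this radius is optimal for every $Z$ (Corollary 5.5). Secondly, the maps $\pi_Z$ attached to the decreasingly ordered diagonal matrices with given multiplicities are all germs of one analytic map, defined on an explicit open set (Theorem 6.1). All the results are for matrices. The condition on the domain is exact, but we do not claim that the numerical constants in the estimates are optimal.

The closest earlier results are the following. The spectral projections are classically holomorphic for $\|V\|<d/2$, and Kato's transformation functions give some holomorphic block diagonalization along each complex line [13, Chapter II]. The difficulty lies in the requirement that the generator $A$ be off-diagonal.

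For two blocks, $e^A$ is the direct rotation of Davis and Kahan [8], which is the square root of a product of two reflections. Bravyi, DiVincenzo and Loss [4, Lemma 3.4] used this formula when one block consists of the eigenvalues in an interval of length $\ell$. They proved convergence for
$$\|V\|<\frac{d}{16\,(1+2\ell/(\pi d))}.$$
Pintér, Frank, Varjas and Pályi [20] interpret the two-block decomposition as a chart. They point out the difference between its range of existence for Hermitian matrices and the known radius of convergence.

For two interlacing spectra and Hermitian $V$ with $\|V\|<d/2$, the existence of a rotation of angle less than $\pi/2$ is the question of Kostrykin, Makarov and Motovilov [14]. Seelmann [23] obtained it for $\|V\|<0.4548\,d$. That special case is contained in Proposition 3.3 below; it is not our subject, and we claim no priority for it.

With three or more blocks the square root formula is no longer available, and (1) differs from the block diagonalization closest to the identity. See Mankodi and DiVincenzo [18], and [1] for the computational side. Guo [11] gives a sufficient condition for convergence, under which the Hilbert–Schmidt norm of $A$ is less than $1/4$. Szabó et al. [24] obtain dimension-free estimates for small perturbations of operators, starting from the different normalization of Bloch [3].

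Our replacement for the square root is a centre of mass. The idea of conjugating two nearby group actions by a centre of mass is due to Grove and Karcher [10]. Here the actions need be neither close nor unitary, and an inequality of Löwner type takes the place of closeness.

## 2. Preliminaries and notations

We denote by $\mathbf M(m)$ the space of complex $m\times m$ matrices, by $\|\cdot\|_F$ the Frobenius norm, and we set $\operatorname{Re}M=(M+M^*)/2$. Logarithms and powers are the principal ones.

Let $P_1,\dots,P_p$ be the orthogonal projections on the summands of $\mathbb C^m=\mathbb C^{m_1}\oplus\dots\oplus\mathbb C^{m_p}$. For $\varepsilon$ in the group $\mathbf G=\{-1,1\}^p$, set $J_\varepsilon=\sum_i\varepsilon_iP_i$. The block diagonal part of $M$ is
$$E(M)=\sum_iP_iMP_i=2^{-p}\sum_{\varepsilon\in\mathbf G}J_\varepsilon MJ_\varepsilon .\tag{4}$$

Consider the map $(A,H)\mapsto e^AHe^{-A}$, with $A$ off-diagonal and $H$ block diagonal. Its derivative at $(0,Z)$ is $(A,H)\mapsto[A,Z]+H$. In an eigenbasis of $Z$ adapted to the blocks, $A\mapsto[A,Z]$ multiplies each entry of $A$ by a number of modulus at least $d$. So the derivative is invertible, and (1) defines a unique holomorphic germ at $Z$. Uniqueness gives the following, for $X$ near $Z$:

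- if $X$ is Hermitian, then $A(X)$ is skew-Hermitian and $H(X)$ is Hermitian;
- if $Z$ and $X$ are real, then $A(X)$ and $H(X)$ are real;
- if $X$ is block diagonal, then $A(X)=0$ and $H(X)=X$.

These properties, and (1) itself, pass to any analytic extension on a convex set.

A matrix $B$ is called *accretive* if $\operatorname{Re}B>0$. The accretive matrices form an open convex cone $\mathcal C$, stable under inversion. The Cayley transform
$$c(B)=(B-I)(B+I)^{-1}$$
is a biholomorphism from $\mathcal C$ onto the open unit ball of $\mathbf M(m)$.

Let $\Delta_i$ be the union of the spectra of the elements of $\mathcal D(Z_i,R_i)$. Thus $\zeta\in\Delta_i$ if and only if the least singular value of $R_i^{-1/2}(\zeta-Z_i)R_i^{-1/2}$ is less than $1$. In particular $\Delta_i$ is open.

If $\zeta\notin\bigcup_i\Delta_i$ and $X=Z+V\in\mathcal D(Z,R)$, the least singular value of $R^{-1/2}(\zeta-X)R^{-1/2}$ is at least $1-\|V\|_R$. Hence
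$$\operatorname{spec}X\subset\bigcup_i\Delta_i,\qquad \|R^{1/2}(\zeta-X)^{-1}R^{1/2}\|\le\frac1{1-\|V\|_R}\quad\text{for }\zeta\notin\bigcup_i\Delta_i.\tag{5}$$

## 3. A Lyapunov inequality

In this section we compare the spectral projections of $X\in\mathcal D(Z,R)$ with the $P_i$. The starting point is a variant, for an indefinite inner product, of the monotonicity of the resolvent on which Löwner's theory rests.

**Lemma 3.1.** *Let $\varepsilon\in\mathbf G$, $J=J_\varepsilon$ and $Y=Z-JR$. Let $\xi\in\mathbb R$ be an eigenvalue of none of the matrices $Z+tR$, $t\in[-1,1]$. Then for every $X\in\mathcal D(Z,R)$, the matrices $\xi-X$ and $\xi-Y$ are invertible and*
$$\operatorname{Re}\big(J(\xi-X)^{-1}\big)\ge J(\xi-Y)^{-1}.\tag{6}$$

**Proof.** Set $a=\xi-Z$ and $b=\xi-Y=a+JR$. The matrix $J$ commutes with $a$, $b$ and $R$. The blocks of $b$ are of the form $\xi-Z_i\pm R_i$, so $b$ is invertible.

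The Hermitian matrix $R^{-1/2}aR^{-1/2}$ has no eigenvalue in $[-1,1]$. Hence $aR^{-1}a\ge R$, and $\xi-X$ is invertible by (5).

The Hermitian matrix $N=R^{-1}-2Jb^{-1}$ satisfies
$$Nb=R^{-1}a-J,\qquad bNb=aR^{-1}a-R.$$
In particular $N\ge0$. Expanding with these two relations gives, for all $u,v\in\mathbb C^m$,
$$2\operatorname{Re}\langle Ju,v\rangle-2\langle Jb^{-1}v,v\rangle
=\|R^{1/2}u\|^2-\|R^{-1/2}(au-v)\|^2+\langle N(bu-v),bu-v\rangle .$$
Given $v$, take $u=(\xi-X)^{-1}v$. Then $au-v=(X-Z)u$, so $\|R^{-1/2}(au-v)\|\le\|R^{1/2}u\|$. The right-hand side is therefore non-negative, which is (6). $\square$

For $0<\tau<1$, let $\Delta_i^\tau$ be the set $\Delta_i$ associated with the pair $(Z,\tau R)$. These sets increase with $\tau$, and their union is $\Delta_i$.

**Lemma 3.2.** *Suppose that $(Z,R)$ is separated. Let $\varepsilon\in\mathbf G$ and $0<\tau<1$. There is a rational function $h$, without poles in $\bigcup_i\Delta_i^\tau$, such that*
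$$\operatorname{Re}\big(J_\varepsilon h(X)\big)>0\quad\text{for all }X\in\mathcal D(Z,\tau R),\tag{7}$$
$$\varepsilon_i\operatorname{Re}h(\zeta)>0\quad\text{for all }\zeta\in\Delta_i^\tau,\ i=1,\dots,p.\tag{8}$$

**Proof.** The sets $C_i=\bigcup_{|t|\le\tau}\operatorname{spec}(Z_i+tR_i)$ are finite unions of compact intervals. By separation they are pairwise disjoint. So we can choose real numbers $\alpha_1<\beta_1<\dots<\alpha_q<\beta_q$ such that

- $C_i\subset\bigcup_l\,]\alpha_l,\beta_l[$ when $\varepsilon_i=1$;
- $C_i$ does not meet $\bigcup_l[\alpha_l,\beta_l]$ when $\varepsilon_i=-1$.

Set
$$h(\zeta)=-\prod_{l=1}^q\frac{\zeta-\alpha_l}{\zeta-\beta_l}=-1+\sum_{l=1}^q\frac{w_l}{\beta_l-\zeta},
\qquad w_l=(\beta_l-\alpha_l)\prod_{k\ne l}\frac{\beta_l-\alpha_k}{\beta_l-\beta_k}>0 .$$
Then $\varepsilon_ih>0$ on $C_i$.

No $\beta_l$ belongs to $\bigcup_iC_i$, so Lemma 3.1 applies to the pair $(Z,\tau R)$ and to $\xi=\beta_l$. In particular $\beta_l\notin\bigcup_i\Delta_i^\tau$. Summing the inequalities (6) with the weights $w_l$, we obtain
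$$\operatorname{Re}\big(J_\varepsilon h(X)\big)\ge J_\varepsilon h(Y),\qquad Y=Z-\tau J_\varepsilon R .$$
The $i$-th block of $Y$ has its spectrum in $C_i$, so $J_\varepsilon h(Y)>0$. This proves (7).

If $\zeta\in\Delta_i^\tau$, there are a block diagonal $X\in\mathcal D(Z,\tau R)$ and a unit vector $u=P_iu$ with $Xu=\zeta u$. Evaluating (7) at $u$ gives (8). $\square$

Suppose that $(Z,R)$ is separated. Taking $\varepsilon_i\ne\varepsilon_j$ in (8) and letting $\tau\to1$, we see that the open sets $\Delta_i$ are pairwise disjoint. For $X\in\mathcal D(Z,R)$, let $Q_i(X)$ be the Riesz projection associated with the eigenvalues of $X$ in $\Delta_i$, and set
$$K_\varepsilon(X)=\sum_i\varepsilon_iQ_i(X).$$
By (5), these matrices are holomorphic functions of $X$ and $\sum_iQ_i(X)=I$. Moreover $K_\varepsilon K_\eta=K_{\varepsilon\eta}$ and $K_\varepsilon(Z)=J_\varepsilon$.

**Proposition 3.3.** *If $(Z,R)$ is separated, then $K_\varepsilon(X)J_\varepsilon$ is accretive for every $X\in\mathcal D(Z,R)$ and every $\varepsilon\in\mathbf G$.*

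**Proof.** Write $J=J_\varepsilon$. We use the known stability of a Lyapunov inequality under the matrix sign function (see [7]). The set $\mathcal L=\{T\mid\operatorname{Re}(JT)>0\}$ is a convex cone of invertible matrices. It is stable under inversion, since
$$\operatorname{Re}(JT^{-1})=(T^{-1})^*\operatorname{Re}(JT)\,T^{-1}.$$
Choose $\tau<1$ with $X\in\mathcal D(Z,\tau R)$, and let $T=h(X)$, with $h$ given by Lemma 3.2. Then $T\in\mathcal L$.

Locally uniformly on $\operatorname{Re}w\ne0$, one has
$$\frac2\pi\int_0^\infty(w+t^2w^{-1})^{-1}dt=\operatorname{sign}\operatorname{Re}w.$$
By (8) and the holomorphic functional calculus,
$$K_\varepsilon(X)=\frac2\pi\int_0^\infty(T+t^2T^{-1})^{-1}dt .$$
The integrand lies in $\mathcal L$, so $JK_\varepsilon(X)$ is accretive. Its unitary conjugate $K_\varepsilon(X)J$ is accretive too. $\square$

## 4. A mean of accretive matrices

Let $B,C\in\mathcal C$. For $s\ge0$ the matrix $sI+B^{-1}C=B^{-1}(sB+C)$ is invertible, so $B^{-1}C$ has no eigenvalue in $]-\infty,0]$. Therefore $\log(B^{-1}C)$ and the weighted geometric mean
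$$B\,\#_t\,C=B(B^{-1}C)^t,\qquad 0<t<1,$$
are holomorphic on $\mathcal C^2$. The integral formula for fractional powers gives
$$B\,\#_t\,C=\frac{\sin\pi t}{\pi}\int_0^\infty s^{t-1}(B^{-1}+sC^{-1})^{-1}ds,$$
so $B\,\#_t\,C\in\mathcal C$. This mean of two accretive matrices was studied in [9] and [21].

Let $\mathbf B=(B_1,\dots,B_N)\in\mathcal C^N$, and extend it to an $N$-periodic sequence. Define holomorphic maps $G_k:\mathcal C^N\to\mathcal C$ by
$$G_1(\mathbf B)=B_1,\qquad G_k(\mathbf B)=G_{k-1}(\mathbf B)\,\#_{1/k}\,B_k\quad(k\ge2).$$
We use the following theorem of Holbrook.

**Theorem 4.1 ([12]; see also [17] and [2, Chapter 6]).** *If $B_1,\dots,B_N$ are Hermitian positive definite, then $G_k(\mathbf B)$ converges to their Karcher mean. This is the unique positive definite solution $G$ of $\sum_j\log(G^{-1/2}B_jG^{-1/2})=0$.*

The Karcher mean is monotone [15], so its analytic continuation belongs to Löwner theory in several noncommuting variables (see [19]). We give a direct proof of the statement that we need.

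**Proposition 4.2.** *There is a holomorphic map $\Lambda:\mathcal C^N\to\mathcal C$ such that $\Lambda(I,\dots,I)=I$ and*
$$\sum_{j=1}^N\log\big(\Lambda(\mathbf B)^{-1}B_j\big)=0\quad\text{for all }\mathbf B\in\mathcal C^N.\tag{9}$$

**Proof.** The maps $c\circ G_k$ are holomorphic and bounded by $1$ on the connected open set $\mathcal C^N$. By Theorem 4.1 they converge at every positive definite $N$-tuple. These tuples form an open subset of a real form of $\mathbf M(m)^N$, so a holomorphic function on $\mathcal C^N$ is determined by its values on them. By Montel's theorem, the whole sequence converges locally uniformly to a holomorphic map $\Phi$, with $\|\Phi\|\le1$ and $\Phi(I,\dots,I)=0$.

The maximum principle, applied to $\langle\Phi(\cdot)u,v\rangle$ for unit vectors $u,v$, shows that $\|\Phi\|<1$ everywhere. Set $\Lambda=c^{-1}\circ\Phi$.

The left-hand side of (9) is holomorphic on $\mathcal C^N$. At a positive definite tuple it is similar to the sum in Theorem 4.1, so it vanishes. Hence it vanishes identically. $\square$

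## 5. The domain of convergence of the Schrieffer–Wolff series

Suppose that $(Z,R)$ is separated, and fix an ordering of $\mathbf G$. By Propositions 3.3 and 4.2, the formula
$$U(X)=\Lambda\big((K_\varepsilon(X)J_\varepsilon)_{\varepsilon\in\mathbf G}\big)\tag{10}$$
defines a holomorphic map $U:\mathcal D(Z,R)\to\mathcal C$, with $U(Z)=I$.

**Lemma 5.1.** *Suppose that $(Z,R)$ is separated. For every $X\in\mathcal D(Z,R)$, the matrix $\log U(X)$ is off-diagonal, and*
$$U(X)P_iU(X)^{-1}=Q_i(X),\qquad i=1,\dots,p.\tag{11}$$

**Proof.** We omit the argument $X$. Consider the equation
$$\sum_{\varepsilon\in\mathbf G}\log(M^{-1}K_\varepsilon J_\varepsilon)=0\tag{12}$$
in the unknown $M$. At $X=Z$ and $M=I$, the derivative of the left-hand side with respect to $M$ is $-2^p$ times the identity. So, for $X$ near $Z$, the matrix $U$ is the only solution near $I$.

Let $\eta\in\mathbf G$ and $M=K_\eta UJ_\eta$. This matrix tends to $I$ as $X\to Z$, and
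$$M^{-1}K_{\eta\varepsilon}J_{\eta\varepsilon}=J_\eta\,(U^{-1}K_\varepsilon J_\varepsilon)\,J_\eta .$$
Taking logarithms and summing over $\varepsilon$ shows that $M$ solves (12). Therefore
$$K_\eta U=UJ_\eta$$
near $Z$, and on all of $\mathcal D(Z,R)$ by analytic continuation. Since this holds for every $\eta$, we obtain (11).

It follows that $U^{-1}K_\varepsilon J_\varepsilon=J_\varepsilon U^{-1}J_\varepsilon$. Equation (9) now reads $\sum_\varepsilon J_\varepsilon(\log U)J_\varepsilon=0$. By (4), $\log U$ is off-diagonal. $\square$

The next lemma uses a convexity argument. For $p=2$ it is an extremal property of the direct rotation (compare [8]).

**Lemma 5.2.** *Let $A$ be skew-Hermitian and off-diagonal, with $\|A\|<\pi/2$. Let $A'\ne A$ be a skew-Hermitian matrix such that $e^{A'}P_ie^{-A'}=e^AP_ie^{-A}$ for all $i$. Then $\|A'\|_F>\|A\|_F$.*

**Proof.** We have $e^{A'}=e^AO$, with $O$ unitary and block diagonal.

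The function $g=\arccos^2$ is convex on $[-1,1]$, because $g'(\cos\theta)=-2\theta/\sin\theta$ for $0\le\theta<\pi$. Let $Y,Y_0$ be Hermitian contractions with $-1\notin\operatorname{spec}Y_0$. Klein's inequality states that
$$\operatorname{Tr}g(Y)\ge\operatorname{Tr}g(Y_0)+\operatorname{Tr}\big(g'(Y_0)(Y-Y_0)\big).$$
It follows by summing the scalar tangent inequalities with the weights $|\langle e_k,f_l\rangle|^2$, where $(e_k)$ and $(f_l)$ are orthonormal eigenbases of $Y$ and $Y_0$.

Write $A=\mathrm i\Theta$, and take $Y=\operatorname{Re}e^{A'}$ and $Y_0=\operatorname{Re}e^A=\cos\Theta$. Then $\|A'\|_F^2\ge\operatorname{Tr}g(Y)$ and $\|A\|_F^2=\operatorname{Tr}g(Y_0)$. Hence
$$\|A'\|_F^2-\|A\|_F^2\ \ge\ 2\operatorname{Re}\operatorname{Tr}\Big(\frac{\Theta}{\sin\Theta}\,e^{\mathrm i\Theta}(I-O)\Big)
=2\operatorname{Re}\operatorname{Tr}\big((\Theta\cot\Theta+A)(I-O)\big).$$
Since $A$ is off-diagonal and $I-O$ is block diagonal, $\operatorname{Tr}(A(I-O))=0$. The right-hand side is thus $2\operatorname{Tr}\big(\Theta\cot\Theta\,(I-\operatorname{Re}O)\big)$. As $\Theta\cot\Theta$ is positive definite, this is positive unless $O=I$.

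If $O=I$, then $A'$ is a logarithm of $e^A$ other than the principal one. Its eigenvalues differ from those of $A$ by multiples of $2\pi\mathrm i$, not all zero. So again $\|A'\|_F>\|A\|_F$. $\square$

We come to the main result.

**Theorem 5.3.** *Let $Z$ be a block diagonal Hermitian matrix whose blocks have pairwise disjoint spectra, and let $R$ be block diagonal and positive definite. The following are equivalent:*

*(a) the pair $(Z,R)$ is separated;*

*(b) the germ $(A,H)$ defined by (1) extends holomorphically to $\mathcal D(Z,R)$;*

*(c) its restriction to Hermitian matrices extends real-analytically to $\mathcal I(Z,R)$.*

*Suppose that they hold. Then $e^{A(X)}$ is the mean (10), and the series (2) converge locally uniformly on $\mathcal D(Z,R)$. For $X=Z+V$ with $\rho=\|V\|_R<1$,*
$$\big\|\tanh\tfrac12A(X)\big\|\le\rho,\qquad \|A^{(n)}(V)\|\le\pi\rho^n\quad(n\ge1).\tag{13}$$
*If moreover $X$ is Hermitian, then $\|A(X)\|\le2\arctan\rho$. In this case $A(X)$ is the unique matrix of least Frobenius norm among the skew-Hermitian matrices $A'$ such that $e^{A'}P_ie^{-A'}=Q_i(X)$ for all $i$.*

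**Proof.** (a) $\Rightarrow$ (b). Set $A=\log U$ and $H=U^{-1}XU$. These maps are holomorphic on $\mathcal D(Z,R)$, and $A$ is off-diagonal by Lemma 5.1. Since $X$ commutes with each $Q_i(X)$, (11) shows that $H$ commutes with each $P_i$. So (1) holds. As $(A(Z),H(Z))=(0,Z)$, these maps extend the germ.

(b) $\Rightarrow$ (c) follows by restriction.

(c) $\Rightarrow$ (a). Suppose that a block diagonal $X_0\in\mathcal I(Z,R)$ has unit eigenvectors $u=P_iu$ and $v=P_jv$, with $i\ne j$, for the same eigenvalue. By Section 2, $A(X_0)=0$ and $H(X_0)=X_0$. Differentiating (1) at $X_0$ in the direction $uv^*+vu^*$ gives
$$uv^*+vu^*=[\dot A,X_0]+\dot H,$$
with $\dot H$ block diagonal. Multiplying by $u^*$ on the left and by $v$ on the right gives $1=0$, a contradiction.

Assume now that (a) holds. The homogeneous expansion of a holomorphic map on the open unit ball of a norm converges locally uniformly on that ball. This gives the convergence of (2).

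To prove (13), let $V\ne0$. For $|z|<1$ set
$$A_z=A(Z+zV/\rho),\qquad \Gamma(z)=c(e^{A_z})=\tanh\tfrac12A_z .$$
Since $e^{A_z}$ is accretive, $\|\Gamma(z)\|<1$. Also $\Gamma(0)=0$. The Schwarz lemma gives $\|\Gamma(\rho)\|\le\rho$, which is the first inequality.

Next, $A_z=f(\Gamma(z))$, where $f(w)=\log\frac{1+w}{1-w}$. The two functions $\frac\pi2\pm\mathrm if$ have positive real part on the unit disc. By von Neumann's inequality, their values at $\Gamma(z)$ have non-negative real part. Thus $\|A_z-A_z^*\|\le\pi$. For $0<s<1$ and $n\ge1$,
$$(s/\rho)^nA^{(n)}(V)=\frac1{2\pi}\int_0^{2\pi}\big(A_{se^{\mathrm i\theta}}-A_{se^{\mathrm i\theta}}^*\big)e^{-\mathrm in\theta}\,d\theta .$$
Letting $s\to1$ gives the second inequality.

Finally, let $X$ be Hermitian. Then $A(X)$ is skew-Hermitian, by Section 2. As the principal logarithm of an accretive matrix, it has eigenvalues $\mathrm i\theta$ with $|\theta|<\pi/2$. By (13), $|\tan(\theta/2)|\le\rho$, so $\|A(X)\|\le2\arctan\rho<\pi/2$. The last assertion follows from (11) and Lemma 5.2. $\square$

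For diagonal data, the failure of separation produces divergence at a real symmetric matrix.

**Lemma 5.4.** *Suppose that $Z$ and $R$ are diagonal and that $(Z,R)$ is not separated. Then both series (2) diverge for some real symmetric $V$ with $\|V\|_R<1$.*

**Proof.** By (3), there are indices $k,l$ in different blocks such that
$$0<\gamma:=Z_{kk}-Z_{ll}<R_{kk}+R_{ll}.$$
Choose $\tau<1$ with $\beta:=\tau(R_{kk}+R_{ll})>\gamma$. Let
$$V_{kk}=-\tau R_{kk},\qquad V_{ll}=\tau R_{ll},\qquad V_{kl}=V_{lk}=\eta>0,$$
the other entries being zero. For small $\eta$ we have $\|V\|_R<1$.

By uniqueness, the decomposition (1) of $Z+tV$, for small $t$, is obtained by diagonalizing the $2\times2$ submatrix with indices $k,l$. Hence the function $\varphi(t)=H(Z+tV)_{kk}-H(Z+tV)_{ll}$ satisfies
$$\varphi(t)^2=(\gamma-\beta t)^2+4\eta^2t^2 .$$
This polynomial has simple zeros at $\gamma/(\beta\pm2\mathrm i\eta)$, which lie in the open unit disc. So $\varphi$ has no holomorphic extension to that disc. The convergence of either series at $V$ would provide one, because $H=e^{-A}Xe^A$. $\square$

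**Corollary 5.5.** *Let $Z$ be a block diagonal Hermitian matrix, and let $d>0$ be the least distance between the spectra of two of its blocks. The series (2) converge for every complex matrix $V$ with $\|V\|<d/2$, and*
$$\|A^{(n)}(V)\|\le\pi\,(2\|V\|/d)^n .$$
*For every $r>d/2$, both series diverge for some Hermitian $V$ with $\|V\|<r$.*

**Proof.** By (3), the pair $(Z,rI)$ is separated if and only if $r\le d/2$. The first assertion follows from Theorem 5.3. For the second, diagonalize $Z$ by a block diagonal unitary matrix and apply Lemma 5.4. $\square$

**Remark 5.6.** Proposition 3.3 also covers two other classical normalizations. For a separated pair, the matrix
$$T=\sum_iQ_iP_i=2^{-p}\sum_\varepsilon K_\varepsilon J_\varepsilon$$
is accretive on $\mathcal D(Z,R)$, and so is $E(T)$. Hence the transformations $T\,E(T)^{-1}$ of Bloch [3] and $T\,E(T)^{-1/2}$ of des Cloizeaux [6] are holomorphic and invertible on the whole of $\mathcal D(Z,R)$.

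## 6. The projection map of spectral functions

We return to the setting of [5]. Let $\mathbf S(m)$ be the space of real symmetric matrices and $\mathbf S(\delta)$ its block diagonal subspace. Write $\lambda(X)$ for the decreasingly ordered eigenvalues of $X$, and set $\lambda_\delta(H_1\oplus\dots\oplus H_p)=(\lambda(H_1),\dots,\lambda(H_p))$.

After an orthogonal change of basis, a non-scalar symmetric matrix has the form
$$Z=\mu_1I_{m_1}\oplus\dots\oplus\mu_pI_{m_p},\qquad \mu_1>\dots>\mu_p.\tag{14}$$
The normal space at $Z$ to its orbit is $\mathbf S(\delta)$. The chart of [5, Section 3] is
$$\psi_Z(H+[A,Z])=e^AHe^{-A},$$
where $H\in\mathbf S(\delta)$ and $A$ is real, skew-symmetric and off-diagonal. The matrix $\pi_Z(X)$ is the block diagonal part of $\psi_Z^{-1}(X)$. So $\pi_Z$ is the restriction to $\mathbf S(m)$ of the germ $H$ in (1).

For real numbers $\xi_0>\xi_1>\dots>\xi_p$, set
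$$\mathcal W_\xi=\Big\{X\in\mathbf S(m)\ \Big|\ \bigoplus_{i=1}^p\xi_iI_{m_i}<X<\bigoplus_{i=1}^p\xi_{i-1}I_{m_i}\Big\},\qquad \mathcal W=\bigcup_\xi\mathcal W_\xi .$$
The open set $\mathcal W$ depends only on $\delta$. For every $Z$ of the form (14), it contains the symmetric matrices $X$ with $\|X-Z\|<d/2$. To see this, take $\xi_0=\mu_1+d$, $\xi_p=\mu_p-d$, and the midpoints of the gaps for the other $\xi_i$.

**Theorem 6.1.** *There is a real-analytic submersion $\pi_\delta:\mathcal W\to\mathbf S(\delta)$ which coincides with $\pi_Z$ near every $Z$ of the form (14), and which satisfies*
$$\lambda_\delta(\pi_\delta(X))=\lambda(X)\quad\text{for all }X\in\mathcal W.\tag{15}$$
*In particular, every spectral function $F$ satisfies $F=F|_{\mathbf S(\delta)}\circ\pi_\delta$ on the whole of $\mathcal W$.*

**Proof.** The set $\mathcal W_\xi$ consists of the real elements of $\mathcal I(Z',R')$, where
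$$Z'_i=\tfrac12(\xi_{i-1}+\xi_i)I_{m_i},\qquad R'_i=\tfrac12(\xi_{i-1}-\xi_i)I_{m_i}.$$
For this pair $\Sigma_i=\,]\xi_i,\xi_{i-1}[$, so the pair is separated. Theorem 5.3 gives real-valued analytic maps $A,H$ on $\mathcal W_\xi$.

Cut $\lambda(X)$ into consecutive groups of sizes $m_1,\dots,m_p$. By Weyl's monotonicity theorem, the $i$-th group lies in $]\xi_i,\xi_{i-1}[$. So $Q_i(X)$ is the spectral projection of the $i$-th group, and it does not depend on $\xi$. By the minimality in Theorem 5.3, neither $A(X)$ nor $H(X)$ depends on $\xi$. Thus $\pi_\delta=H$ is well defined on $\mathcal W$, and (11) gives (15).

At a point $Z$ of the form (14) we have $Q_i(Z)=P_i$, so $A(Z)=0$ by minimality. The local uniqueness in (1) then gives $\pi_\delta=\pi_Z$ near $Z$.

Finally, $X\mapsto(A(X),H(X))$ takes its values in the product of $\mathbf S(\delta)$ with the space of real skew-symmetric off-diagonal matrices. This product has the same dimension as $\mathbf S(m)$, and the map has the smooth left inverse $(A,H)\mapsto e^AHe^{-A}$. Its derivative is therefore invertible, and $\pi_\delta$ is a submersion. $\square$

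We end with the Taylor series of $\pi_Z$. Each eigenvalue of $Z$ is given its own radius, and the error in each block is proportional to that radius.

**Theorem 6.2.** *Let $Z$ be of the form (14), and let $R=r_1I_{m_1}\oplus\dots\oplus r_pI_{m_p}$ with all $r_i>0$. The Taylor series $Z+\sum_nH^{(n)}(V)$ of $\pi_Z$ converges for every $V\in\mathbf S(m)$ with $-R<V<R$ if and only if*
$$r_i+r_{i+1}\le\mu_i-\mu_{i+1},\qquad i=1,\dots,p-1.\tag{16}$$
*If (16) holds, the sum is $\pi_\delta(Z+V)$ for these $V$, and*
$$\|P_iH^{(n)}(V)\|\le11\,r_i\,n^3\,\|V\|_R^n,\qquad n\ge2,\ i=1,\dots,p.\tag{17}$$

**Proof.** By (3), condition (16) says that $(Z,R)$ is separated. The equivalence follows from Theorem 5.3 and Lemma 5.4.

Assume (16). Take $\xi_0=\mu_1+r_1$ and $\xi_i=\mu_i-r_i$ for $i\ge1$. Then the real elements of $\mathcal I(Z,R)$ lie in $\mathcal W_\xi$, and the sum equals $\pi_\delta(Z+V)$ by analytic continuation.

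To prove (17), let $V$ be complex with $\rho=\|V\|_R<1$. Put $X=Z+V$ and $U=e^{A(X)}$. The sets $\Delta_i$ are the disjoint open discs with centres $\mu_i$ and radii $r_i$. Integrating the resolvent over the boundary of $\Delta_i$ and using (5), we obtain
$$\|R^{1/2}Q_iR^{1/2}\|\le \frac{r_i}{1-\rho}.$$
By (1) and (11), $(X-\mu_i)Q_i=U(H-\mu_i)P_iU^{-1}$. Since $P_i(X-\mu_i)=P_iV$, it follows that
$$(P_iUP_i)(H-\mu_i)(P_iU^{-1}P_i)=P_iVQ_iP_i=P_i(R^{-1/2}VR^{-1/2})(R^{1/2}Q_iR^{1/2})P_i.\tag{18}$$
The norm of the right-hand side is at most $r_i\rho/(1-\rho)$.

By (13), $U=(I+\Gamma)(I-\Gamma)^{-1}$ with $\|\Gamma\|\le\rho$. For $x=(I-\Gamma)y$,
$$\operatorname{Re}\langle Ux,x\rangle=\|y\|^2-\|\Gamma y\|^2\ge\frac{1-\rho}{1+\rho}\,\|x\|^2 .$$
The same bound holds for $U^{-1}$, on replacing $\Gamma$ by $-\Gamma$. So the diagonal blocks of $U$ and $U^{-1}$ have inverses of norm at most $(1+\rho)/(1-\rho)$. Now (18) gives
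$$\|P_i(H(X)-Z)\|\le\frac{4r_i\rho}{(1-\rho)^3}.$$
By Cauchy's inequalities, for every $0<s<1$,
$$\|P_iH^{(n)}(V)\|\le4r_i\,s^{1-n}(1-s)^{-3}\,\|V\|_R^n .$$
Take $s=1-1/n$. Then $s^{1-n}\le e$, and $4e<11$, which proves (17). $\square$

Under (16), let $V\in\mathbf S(m)$ with $\|V\|_R<1$, and let $N\ge1$. By (15), (17) and Weyl's perturbation theorem, each eigenvalue in the $i$-th group of $Z+V$ lies within
$$11\,r_i\sum_{n>N}n^3\|V\|_R^n$$
of the corresponding eigenvalue of the $i$-th block of $Z+H^{(1)}(V)+\dots+H^{(N)}(V)$. This bound does not depend on $m$, on $p$, or on the multiplicities.
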